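# Climbing Past the Capability Ceiling with Markov States: The Exact Worst-Case Exponent of GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Xie (2026) report that reinforcement learning (RL) solves puzzles far beyond a base model's pass@$k$ when the policy reads the Markov state instead of the action history. Their guarantee, however, depends on how well every training iterate covers the optimal policy, and this quantity is left unbounded. We ask whether plain GRPO with Markov states provably solves prompts that the base model essentially never solves, and how long it takes.

We answer this for tabular softmax policies in deterministic acyclic puzzles with binary rewards. Suppose that one solution of a prompt passes through a training prompt at least once every $\ell$ steps. For fixed $\ell$ and a fixed number $A$ of actions, GRPO then solves it with polynomially many rollouts, however small its initial success probability. With $N$ states, the worst-case time of the expected dynamics scales as
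$$N^{\,\ell\left(1+\frac12+\dots+\frac1{A-1}\right)},$$
and this exponent is exact for every $A$ and $\ell$. If the state omits a binding step limit, GRPO can instead lose a solvable prompt permanently.

## 1 Introduction

RL post-training often sharpens a base model without enlarging the set of problems it can solve (Yue et al., 2025). Yuan and Xie (2026) attribute this ceiling to the use of the action history as the state. In their experiments, GRPO (Shao et al., 2024) moves well past the ceiling when the policy sees only the current board.

There is a natural explanation. The middle of a hard puzzle can be the start of an easy one, and a Markov policy treats the two identically. Success on easy prompts can therefore spread to hard ones.

The difficulty is that training can destroy a route before success arrives along it. While the easy prompt is still unsolved, the actions leading to it may look worse than their alternatives, and GRPO suppresses them. This effect makes softmax policy gradient exponentially slow in general MDPs, even when every state is a training prompt (Li et al., 2021).

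We show that deterministic transitions and binary rewards limit the damage, and we determine the limit. Our contributions are as follows:

- **Polynomial-Time Escape:** GRPO solves every prompt that has a ladder of training prompts beneath it. It needs no regularizer, curriculum schedule or exploration bonus, and the rest of the puzzle is arbitrary (Propositions 2 and 3).
- **An Exact Exponent:** The worst-case exponent of $N$ is the spacing of the ladder times a harmonic number (Propositions 2 and 4).
- **The Role of the Clock:** If discarding the history also discards a binding step count, a Markov model can fail forever where an action-sequence model succeeds (Proposition 5).

## 2 Preliminaries

### 2.1 Puzzles, Policies, and Value Functions

A *puzzle* has $N$ nonterminal states, each with at most $A\ge2$ actions, and two terminal states, *win* and *lose*. Transitions $s'=\mathcal P(s,a)$ are deterministic and acyclic, and $H\le N$ is the length of the longest path. The reward is $1$ at win and $0$ at lose. Prompts are states drawn from a distribution $\rho$.

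A *Markov model* is a policy $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, initialized at a base policy $\pi_0$ with finite logits. Let $V(s)$ be its success probability from $s$, and let $Q(s,a)=V(\mathcal P(s,a))$. Let $d(s,s')$ be the probability of visiting $s'$ from $s$. An *action-sequence model* instead has separate logits for each prompt and action history. We write $h_k=1+\frac12+\dots+\frac1k$.

### 2.2 GRPO and Its Expected Dynamics

One step of GRPO draws $x\sim\rho$ and $G\ge2$ rollouts $o_1,\dots,o_G$ from $x$. Their rewards $r_i$ have mean $\bar r$ and standard deviation $\hat\sigma=\sqrt{\bar r(1-\bar r)}$. The update is
$$\theta\leftarrow\theta+\eta\hat g,\qquad \hat g=\frac1G\sum_{i=1}^G\frac{r_i-\bar r}{\hat\sigma}\,\nabla\log\pi_\theta(o_i),$$
with $\hat g=0$ if $\hat\sigma=0$. We take one step per group, so clipping is inactive, and we use no KL penalty or length normalization.

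The mean update is $g(\theta)=\sum_x\rho(x)\,w(V(x))\,\nabla V(x)$, where $w$ is a polynomial with values in $[1,\sqrt G]$ on $[0,1]$ (Appendix B.5). The *GRPO flow* $\dot\theta=g(\theta)$ is therefore
$$\dot\theta(s,a)=D(s)\,\pi(a\mid s)\,\big(Q(s,a)-V(s)\big),\qquad D(s)=\sum_x\rho(x)\,w(V(x))\,d(x,s).\tag{1}$$
Time $T$ corresponds to $T/\eta$ steps. For $G=2$ we have $w\equiv1$, and (1) is ordinary softmax policy gradient.

## 3 Markov States as a Ladder

### 3.1 Limits of Existing Guarantees

The Markov guarantee of Yuan and Xie contains the coefficient $\max_{t,h}\mathbb E_{\pi^{(t)}}[(d_h^{\pi^\star}/d_h^{\pi^{(t)}})^2]$, where $d_h^\pi$ is the state-action occupancy. For a single solvable prompt with a binary reward at the last step, Cauchy–Schwarz shows that this is at least the inverse of the initial success probability. A mixture of prompts can make it small initially, but the maximum runs over all iterates. To obtain a guarantee from the initial conditions alone, we must control what training does to coverage.

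### 3.2 A Didactic Example

A *lock* is a chain of two-action states in which one action advances and the other loses. Take a lock of length $H$ that ends in win, with uniform $\pi_0$ and uniform $\rho$. Its first state has success probability $2^{-H}$. An action-sequence model must wait for that rare success. A Markov model learns the last state, then the one before it, and so on.

This example is easy because nothing competes with the correct action. In a general puzzle, other actions may lead to other solutions, which look better at first but take exponentially long to learn.

### 3.3 Ladders

We keep only one feature of the example.

**Assumption 1 (Ladder).** The prompt $x$ has a winning trajectory of length $m$ that can be cut into consecutive *links* such that:

1. each link has at most $\ell$ steps;
2. each link starts at a state, called a *rung*, with $\rho$-mass at least $\mu$;
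3. from its rung, $\pi_0$ follows each link with probability at least $p$.

The algorithm is not told where the ladder is. The initial success probability of $x$ can be exponentially small in $m$.

## 4 Theoretical Analysis

We first record the familiar ceiling.

**Proposition 1 (Ceiling of action-sequence learning).** After $k$ steps of GRPO, an action-sequence model is unchanged on prompt $x$ with probability at least $1-kG\rho(x)V_0(x)$, where $V_0(x)$ is the initial success probability.

Indeed, its logits for $x$ cannot move until a rollout from $x$ succeeds. For Markov models, define for $T\ge e$
$$\overline W=\sqrt G+2NA\log T,\qquad B=e^4A\,(A\overline W)^{h_{A-1}}.$$

**Proposition 2 (Performance guarantee of Markovian learning).** Suppose Assumption 1 holds, $\varepsilon\in(0,1)$, and
$$T\ \ge\ \frac{12\,m\,B^{\ell}\log(B/p)}{\mu p}+\frac{6NA}{\mu\varepsilon}.\tag{2}$$
Then the GRPO flow satisfies $V_T(x)\ge1-\varepsilon$. For fixed $A$, $\ell$ and $G$, condition (2) holds for some
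$$T=\widetilde O\!\left(\frac{m\,N^{\ell h_{A-1}}}{\mu p}+\frac{N}{\mu\varepsilon}\right).$$

**Proposition 3 (Sample complexity).** Under the same hypotheses, let $\delta\in(0,1)$. Suppose $T/\eta$ is an integer and $1/\eta\ge2\cdot10^4\,T^3G^2H^4\log(2NA/\delta)$. With probability at least $1-\delta$, sampled GRPO has $V(x)\ge1-2\varepsilon$ after $T/\eta$ steps.

For the lock of Section 3.2, these results give polynomially many rollouts, whereas Proposition 1 requires exponentially many.

The proof has two ingredients. Call $W_t(s)=\int_0^tD(s)V(s)$ the *work* done at $s$. It is the weighted mass of winning rollouts that have passed through $s$. First, any state is solved by the time its work exceeds $\overline W$. Second, work $\overline W$ can reduce the probability of an action by a factor of at most $B$. So at each state of the ladder, either some route already succeeds or the ladder's action is still within reach.

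The second bound comes from conservation of the sum of a state's logits. An action can be pushed only about $\log\overline W$ below the leaders before it is too rare to be pushed further. The leaders can then rise only at one another's expense. Dropping one of $k$ tied leaders lifts the others by about $(\log\overline W)/k$, and summing over $k$ gives the harmonic number. A puzzle can force exactly this sequence of events.

**Proposition 4 (The exponent is exact).** Fix $A\ge2$, $\ell\ge1$, $G\ge2$ and $0<\beta<\ell h_{A-1}$. There are puzzles with arbitrarily large $N$, uniform $\pi_0$, and a prompt $x$ satisfying Assumption 1 with $m=O(\log N)$, $p=A^{-\ell}$ and $\mu\ge N^{-5}$, for which the GRPO flow has
$$V_t(x)\le N^{-\beta}\qquad\text{for all }t\le N^{\beta}/\mu .$$

Comparing Propositions 2 and 4, each step between rungs costs a factor $N$ in the worst case with two actions, $N^{3/2}$ with three, and $N^{11/6}$ with four. Spacing therefore matters much more than length, which enters only linearly. Since $h_{A-1}\to\infty$, no bound can be polynomial jointly in $N$, $A$ and $1/\mu$, even for $\ell=1$.

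Finally, puzzles such as Sokoban have cycles and are run with a step limit $H$. They fit our setting if the state includes the remaining budget. Drawing each prompt's budget uniformly from $\{1,\dots,H\}$ preserves ladders of length at most $H$, and multiplies $N$ and $1/\mu$ by $H$. The budget cannot simply be omitted.

**Proposition 5 (Failure without the clock).** For every $G\ge2$ there is a five-state puzzle with step limit $3$, uniform $\rho$, and an initial policy with the following properties. Some policy that ignores the step count solves every prompt. Yet the GRPO flow for such policies drives one prompt's success probability to $0$. The flow for the action-sequence model drives every success probability to $1$.

The proofs are deferred to Appendix B.

## 5 Conclusion

Sharing states across prompts is enough for unregularized GRPO to pass the base model's pass@$k$ ceiling, at a worst-case cost governed by a harmonic number. Our results concern tabular policies, so they do not describe generalization between different boards. The exact exponent concerns the expected dynamics. The sample bound is polynomial, but we do not claim it is sharp. In particular, for $A\ge3$ the lower bound uses near-ties that sampling noise might break.

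# Appendix

## A Related Work

**Coverage in Post-Training.** Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove barriers governed by the base model's coverage of complete responses. A. Huang et al. (2026) show that REINFORCE can destroy this coverage, and obtain guarantees polynomial in it by resetting a KL reference. Our bound does not involve response coverage.

**Softmax Policy Gradient.** Agarwal et al. (2021) prove monotone improvement and asymptotic convergence for the unregularized method. Their polynomial rates for softmax policies use a log barrier or natural gradients. The rate of Mei et al. (2020) contains the smallest probability of an optimal action over all of training. Li et al. (2021) prove an exponential lower bound for discounted MDPs with three actions. Our lower bound borrows their devices of replicated states and staged delays. We know of no earlier polynomial bound for the unregularized method under Assumption 1. The averaging argument in Lemma 2 adapts the classical analysis of the cup game (Dietz and Sleator, 1987).

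**Learning from Easy Prompts.** The benefit of a good start distribution goes back to Kakade and Langford (2002). Moving starts backward from the goal is the idea of reverse curricula (Florensa et al., 2017; Salimans and Chen, 2018; Resnick et al., 2018). Closest in spirit, Y. Huang et al. (2026) and Ran-Milo et al. (2026) prove that easy examples unlock hard ones for simple transformers on specific tasks. We use a simpler policy class, allow every deterministic acyclic puzzle, and determine the worst case.

**Time Limits and Lost Prompts.** Pardo et al. (2018) observe that an unobserved time limit violates the Markov property. He et al. (2026) prove permanent loss of prompts under shared linear features. In Proposition 5, every board has its own logits and gradients are exact.

## B Theoretical Analysis of the GRPO Dynamics

### B.1 Perturbed Flows

A *perturbed flow* is a Lipschitz curve on $[0,T]$ with $\dot\theta=g(\theta)+\mathbf e(t)$ and $\int_0^T\|\mathbf e\|_1\le1/10$. Differential inequalities hold almost everywhere. Put $\Psi(z)=z+\sinh z$, and note that $|\Psi(z)|\le e^{|z|}$.

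Whether $0<V(s)<1$ does not depend on $\theta$. For such a state define
$$\lambda_t(s)=\log\frac{V_t(s)}{1-V_t(s)}+2\int_0^t\|\mathbf e\|_1 .$$
Call $s$ *solved* if $\lambda_t(s)\ge0$ or $V(s)\equiv1$.

**Lemma 1 (Bounded work).** Along a perturbed flow,
$$\dot\lambda(s)\ge\frac{D(s)V(s)(1-V(s))}{NA},\qquad \frac{d}{dt}\Psi(\lambda(s))\ge\frac{D(s)}{3NA}.$$
Here $N$ may be replaced by the number of nonterminal states reachable from $s$. A solved state stays solved and has $V\ge2/5$. A state that is unsolved at time $t\le T$ has $W_t(s)\le\overline W$.

**Lemma 2 (Harmonic suppression).** Along a perturbed flow, suppose $W_t(s)\le\overline W$. Then $\pi_t(b\mid s)\ge\pi_0(b\mid s)/B$ for every action $b$. Moreover, $\max_a\theta(s,a)$ rises by at most $\log B$ over any subinterval of $[0,t]$.

### B.2 Proof of Propositions 2 and 3

*Proof of Proposition 2.* We prove the result for every perturbed flow. Write the ladder as $x=s_1,a_1,\dots,s_m,a_m,s_{m+1}=\text{win}$. While $x$ is unsolved, let $i$ be the least index for which $s_{i+1}$ is solved. This index never increases, so it splits time into at most $m$ epochs.

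During an epoch, $s_1,\dots,s_i$ are unsolved, so Lemmas 1 and 2 apply to all of them. Starting from the rung of the link containing step $i$, we obtain
$$D(s_i)\ge\mu pB^{-(\ell-1)},\qquad D(s_i)\,\pi(a_i\mid s_i)\ge\mu pB^{-\ell}.$$

Consider first the initial part of the epoch, in which $\lambda(s_i)\le-2$. There $Q(s_i,a_i)-V(s_i)\ge2/5-e^{-2}\ge1/5$, so
$$\dot\theta(s_i,a_i)\ge\tfrac15\mu pB^{-\ell}-\|\mathbf e\|_1 .$$
By Lemma 2, this logit starts at most $\log(B/p)$ below the maximum, and the maximum rises by at most $\log B$. This part therefore lasts at most $(10\log(B/p)+\frac12)B^\ell/(\mu p)$.

Since $\Psi(0)-\Psi(-2)<6$, Lemma 1 bounds the rest of the epoch by $18NAB^{\ell-1}/(\mu p)\le B^\ell/(\mu p)$. As $\log B\ge4$, the prompt $x$ is solved by the time given by the first term of (2).

After a further time $6NA/(\mu\varepsilon)$, Lemma 1 gives $\Psi(\lambda(x))\ge2/\varepsilon$. Hence $\lambda(x)\ge\log(2/\varepsilon)$, and $V(x)\ge1-\varepsilon$. ∎

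*Proof of Proposition 3.* The standardized rewards have mean absolute value at most $1$, and a rollout visits each state at most once. Thus $\|\hat g\|_\infty\le1$ and $\|\hat g\|_1\le2H$.

Differentiate in a direction $u$ with $\|u\|_\infty\le1$. The log-probability of a group has derivative at most $2GH$ in absolute value, and $\|\partial_u\hat g\|_1\le2H$. Since $g=\mathbb E\hat g$,
$$\|g(\theta)-g(\theta')\|_1\le5GH^2\|\theta-\theta'\|_\infty .$$

Let $\theta_k$ be the iterates, and put $\vartheta(t)=\theta_0+\int_0^tg(\theta_{\lfloor t'/\eta\rfloor})\,dt'$. Each coordinate of $\theta_k-\vartheta(k\eta)$ is a martingale whose increments lie in predictable intervals of length $2\eta$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$ all coordinates stay within
$$\xi=\sqrt{2\eta T\log(2NA/\delta)}\le\frac1{100\,TGH^2}.$$
On this event $\|\vartheta(t)-\theta_{\lfloor t/\eta\rfloor}\|_\infty\le\xi+\eta\le2\xi$, so $\int_0^T\|\dot\vartheta-g(\vartheta)\|_1\le1/10$. Hence $\vartheta$ is a perturbed flow, and $\vartheta(T)$ fails on $x$ with probability at most $\varepsilon$. Passing to $\theta_{T/\eta}$ multiplies each trajectory probability by at most $e^{2H\xi}\le2$. ∎

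### B.3 Proof of Proposition 4

The puzzle is a stack of levels. While one level is stuck, decoys suppress the ladder in the next level, which then stays stuck for longer.

**Parameters.** Write $h=h_{A-1}$. Fix an integer $\omega\ge10$, let $\kappa\to\infty$ through powers of two, and set
$$R=\kappa^{3A+2},\quad K=R^\omega,\quad n=KR^3,\quad T_j=K^5R^j,\quad \mu=K^{-5}R^{-3},$$
$$q=(R/K)^h,\qquad J=\lfloor(\omega-1)\ell h\rfloor-1 .$$
Then $q^\ell\le R^{-J-1}$. Positive constants $c,C$ may depend on $A,\ell,G,\omega$ but not on $\kappa$. The same holds for a small prompt mass $\gamma$ chosen below. All logits start at zero, and all times are at most $T_{J+2}$.

We use five consequences of (1).

- **(F1)** Values are nondecreasing by Lemma 1, and $\rho(s)\le D(s)\le\sqrt G$.
- **(F2)** We have $|\dot\theta(s,a)|\le D(s)V(s)$. Hence a path of length $O(\log\kappa)$ keeps its probability up to a factor $1+o(1)$ while the work at each of its states is $o(1/\log\kappa)$.
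- **(F3)** If every winning rollout through $s'$ also visits $s$, then $W(s')\le W(s)$.
- **(F4)** At a two-action state, $z=\theta(s,1)-\theta(s,0)$ satisfies $\frac d{dt}\Psi(z)=D(s)(Q(s,1)-Q(s,0))$.
- **(F5)** The logits of a state sum to zero, and $\frac d{dt}e^{-\theta(s,a)}\le\sqrt G$. Hence all logits are $O(\log\kappa)$ in absolute value.

"By continuity" means that we assume a bound until it first fails and derive a strictly better one.

**Timers.** A *timer* with parameter $\sigma$ consists of two locks in series, ending in win. The first, the *buffer*, has length $n$, and each of its states has prompt mass $\gamma/n$. The second, the *fuse*, has length $\log_2\sigma$, and its first state has prompt mass $\gamma$. The value of the timer is that of its first state, which is its only entrance.

**Lemma 3 (Timer).** For a power of two $\sigma\in[T_1,T_{J+1}]$, there is a time $\tau\in[\sigma/\kappa,\kappa\sigma]$ such that the timer has value at most $e^{-n/\kappa}$ until $\tau$, and at least $1/2$ from $\tau+Cn^3$ on.

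**Construction.** Put $x_0=\text{win}$. For $j=1,\dots,J$, level $j$ has five parts.

1. The *delay line* is a lock of length $\log_2(1/\mu)$ leading to $x_{j-1}$. Each of its states has prompt mass $\mu$.
2. The *link* has states $s_1,\dots,s_\ell$, each with actions $0,\dots,A-1$. Action $0$ leads from $s_k$ to $s_{k+1}$, where $s_{\ell+1}$ is the first state of the delay line. The state $x_j=s_1$ has prompt mass $\mu$.
3. The timers $u_2,\dots,u_A$ have parameters $\sigma_i=\kappa^{3i}T_j$ and switching times $\tau_i$. We put $u_1=\text{win}$.
4. Each action $a\ge1$ at $s_k$ enters its own *decoy*, a complete binary tree with $n$ leaves. Each leaf has actions $i=1,\dots,A-1$. Action $i$ enters a private lock with initial passing probability $v_{k,i}=8^{\,i-kA}K/T_j$. This lock leads to $u_i$ if $i\le a$, and to lose otherwise.
5. Each $s_k$ has a *visitor* $y_k$ of prompt mass $\gamma$. Its action $1$ leads to $s_k$, and its action $0$ leads to $u_A$.

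There are $O(1)$ timers and visitors, so a small constant $\gamma$ makes the total prompt mass less than $1$. Put the remainder on a state that always loses.

We prove by induction on $j$ that
$$V_t(x_j)\le R^{-j}\qquad\text{for }t\le T_{j+2}.\tag{3}$$
This is trivial for $j=0$. Assume it for $j-1$.

**Step 1: the decoys barely learn.** While a decoy has value at most $K/T_j$ and $t\le T_{j+2}$, the work at its root is at most $\sqrt G\,KR^2$. By symmetry and uniqueness of solutions of (1), its tree stays uniform and its leaves evolve identically. By (F3), each state at or below a leaf has work at most $\sqrt G/R$. By (F2) and continuity,
$$Q(s_k,a)=\frac{1+o(1)}{A-1}\sum_{i=1}^{a}v_{k,i}V(u_i)<\frac K{T_j}\qquad(a\ge1,\ t\le T_{j+2}).\tag{4}$$
In particular, each decoy at $s_k$ has value at least $cK/T_j$, and at least three times the value of any decoy later in the link.

**Step 2: the delay line barely learns.** Consider times $t\le T_{j+1}$ at which $V(x_{j-1})\le R^{1-j}$. While the delay line has passing probability at most $2\mu$, it contributes $O(\mu\log\kappa)$ to $D(x_{j-1})$. The work at each of its states is then
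$$O\big(\mu\log\kappa\cdot R^{1-j}\,T_{j+1}\big)=O(R^{-1}\log\kappa).$$
By (F2) and continuity, the passing probability stays below $2\mu$. The induction hypothesis now gives $V(s_{\ell+1})\le2\mu R^{1-j}=o(K/T_j)$ until $T_{j+1}$.

Put $\tau_1'=0$, and $\tau_i'=\tau_i+Cn^3$ for $i\ge2$. Combining the last bound with (4) and Lemma 3, we get, for $1\le i\le A-1$,
$$\min_{a\ge i}Q(s_k,a)\ge\max\Big\{3\max_{a<i}Q(s_k,a),\ \frac{cK}{T_j}\Big\}\qquad\text{on }[\tau_i',T_{j+1}].\tag{5}$$
Also $V(s_k)\le K/T_j$ until $T_{j+1}$.

**Step 3: the visitors come and go.** Until $\tau_A$ we have $V(u_A)\le e^{-n/\kappa}\le V(s_k)$. By (F4), $\pi(1\mid y_k)\ge1/2$, so $D(s_k)\ge\gamma/2$.

From time $2T_{j+1}/\kappa$ on, $V(u_A)\ge1/2$. If $t\ge T_{j+1}$ and $V_t(s_k)\le1/4$, then (F1) and (F4) give $\Psi(z)\le-ct$ at $y_k$. Hence
$$\pi_t(1\mid y_k)\le C/t.\tag{6}$$

**Step 4: the actions $a\ge i$ stay tied until $\tau_{i+1}$.** Fix $s=s_k$ and actions $a,a'\ge i\ge1$. Let $\phi$ collect the logits of $s$ and its decoys. The decoys are entered only through $s$, so $\dot\phi=D(s)\nabla F_t(\phi)$. Here $F_t$ is $V(s)$ as a function of $\phi$, with the values of $s_{k+1}$ and the timers held at their time-$t$ values.

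Define $\bar F_t$ by replacing the values of $u_{i+1},\dots,u_{A-1}$ with zero. It is invariant under the coordinate permutation $\Pi$ that swaps $a$ and $a'$ together with their decoys. Until $\tau_{i+1}$, we have $\|\nabla F_t-\nabla\bar F_t\|_\infty\le e^{-n/\kappa}$.

The function $\bar F_t$ is a nonnegative combination of probabilities of paths of length $O(\log\kappa)$. Hence $\|\nabla^2\bar F_t\|_{\infty\to\infty}\le C\bar F_t\log\kappa$. While $\Delta=\|\phi-\Pi\phi\|_\infty\le1/\kappa$, we also have $\bar F_t\le2V(s)$ on the segment from $\phi$ to $\Pi\phi$. Since $\Pi\nabla\bar F_t(\phi)=\nabla\bar F_t(\Pi\phi)$,
$$\dot\Delta\le C(\log\kappa)\,D(s)V(s)\,\Delta+2\sqrt G\,e^{-n/\kappa}.$$
Now $\Delta(0)=0$ and $W_{T_{j+1}}(s)\le\sqrt G\,KR$. Grönwall's inequality and continuity give
$$\Delta\le CT_{j+1}\exp\big(CKR\log\kappa-KR^3/\kappa\big)=o(1/\kappa).$$

**Step 5: the harmonic sum.** At $s=s_k$, write $\theta_a=\theta(s,a)$ and define
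$$M_i=\frac1{A-i}\sum_{a\ge i}\theta_a,\qquad P_i=\sum_{a\ge i}\pi(a\mid s),\qquad L=\log(K/\kappa).$$
By (1) and (5),
$$\dot M_i\ge c\,D(s)\,P_i(1-P_i)\,K/T_j\ge0\qquad\text{on }[\tau_i',T_{j+1}].\tag{7}$$
Call $[\tau_i',\tau_{i+1}]$ *phase $i$*. Its length is at least $T_j$. We claim that it starts with $P_i\ge\frac12-o(1)$ and ends with
$$M_i-\max_{a<i}\theta_a\ge L.\tag{8}$$

The starting condition holds for $i=1$. Suppose it holds for $i$. While $P_i\ge1/3$, (5) gives $V(s)\ge\max_{a<i}Q(s,a)$, so each $\theta_a$ with $a<i$ is nonincreasing. The other logits are tied up to $o(1)$ by Step 4, and their mean is nondecreasing. By continuity, $P_i\ge1/3$ throughout the phase. The left side of (8) is therefore nondecreasing during the phase.

By (7), Step 3 and (F5), at some time in the phase $1-P_i\le C(\log\kappa)/K$. The ties and $P_i\ge1/3$ give $1-P_i\ge c\exp(\max_{a<i}\theta_a-M_i)$. This proves (8), and so $P_i=1-o(1)$ at the end of the phase.

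Between phases, (F2) shows that the logits of $s$ move by $O(n^3K/T_j)=o(1)$. If $i<A-1$, the next phase thus starts with $P_{i+1}\ge\frac{A-i-1}{A-i}-o(1)\ge\frac12-o(1)$. This proves the claim.

For $i\ge2$ we have $M_i-M_{i-1}=(M_i-\theta_{i-1})/(A-i+1)$. By (7) and (8),
$$M_i(\tau_{i+1})\ge M_{i-1}(\tau_i)+\frac L{A-i+1}.$$
Also $M_1(\tau_2)\ge\theta_0(\tau_2)+L$. By (7), $\theta_0=-(A-1)M_1$ is nonincreasing on $[0,T_{j+1}]$, and $\theta_{A-1}=M_{A-1}$ is nondecreasing on $[\tau_A,T_{j+1}]$. Summing, we find that at time $T_{j+1}$
$$\Gamma_k:=\theta(s_k,A-1)-\theta(s_k,0)\ \ge\ hL\ \ge\ \log(1/q)+1 .$$

**Step 6: the suppression persists.** Consider $t\in[T_{j+1},T_{j+2}]$, for as long as every $\Gamma_k\ge\log(1/q)$. Then $\pi(0\mid s_k)\le q$, so
$$V(x_j)\le K/T_j+q^\ell\le R^{-j},\qquad V(s_k)\le1/4 .$$
Thus (6) applies. If $j<J$, the first paragraph of Step 2 also applies to level $j+1$. Together they give
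$$D(s_k)\le C/t+C\mu\,q^{k-1}\log\kappa .$$

By (4), action $A-1$ is the best decoy, and $Q(s_k,0)$ exceeds the worst decoy value by at most $q^{\ell-k}$. Hence
$$Q(s_k,0)-V(s_k)\le q^{\ell-k},\qquad V(s_k)-Q(s_k,A-1)\le q^{\ell-k+1}.$$
It follows that $\dot\Gamma_k\ge-2D(s_k)\,q^{\ell-k+1}$. Since $\mu T_{j+2}=R^{j-1}$, the total decrease of $\Gamma_k$ is at most
$$C(\log\kappa)\big(q+R^{j-1}q^\ell\big)=o(1).$$
By continuity the bounds hold until $T_{j+2}$. With (F1), this proves (3).

**Conclusion.** The links and delay lines form a ladder for $x_J$ with length $O(\log\kappa)$ and $p=A^{-\ell}$. The puzzle has $O(n\log\kappa)$ states, so $R^{\omega+3}\le N\le R^{\omega+4}$ and $\mu\ge N^{-5}$. Choose $\omega$ so large that $J-1\ge\beta(\omega+4)$. Then (3) gives $V_t(x_J)\le N^{-\beta}$ up to time $T_{J+2}=R^{J-1}/\mu\ge N^\beta/\mu$. ∎

### B.4 Proof of Proposition 5

The states are $x$, $f$, $f'$, and a corridor of two one-action states leading to win.

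- The only action at $x$ leads to $f$.
- At $f$, action $1$ leads to $f'$ and action $0$ enters the corridor.
- At $f'$, action $1$ enters the corridor, action $2$ wins, and action $3$ loses.

With step limit $3$, the corridor succeeds only if entered on the first move. Let $p_0=\pi(1\mid f)$ and $p_a=\pi(a\mid f')$ for $a=1,2,3$. As prompts,
$$V(x)=p_0p_2,\qquad V(f)=1-p_0+p_0p_2,\qquad V(f')=1-p_3,$$
and the corridor prompts always succeed. So $p_0=p_2=1$ solves everything.

Start with $p_0=1/2$ and logits $(\theta_1,\theta_2,\theta_3)=(0,-\Lambda,0)$ at $f'$, where $\Lambda$ is large. Constants below depend only on $G$. Let $D_x,D_f,D_{f'}\in[1/5,\sqrt G/5]$ be the weights $\rho\,w(V)$ of the three prompts, and put $E=(D_x+D_f)p_0p_2$. With $z$ the log-odds of $p_0$, the flow is
$$\tfrac d{dt}\Psi(z)=D_xp_2-D_f(1-p_2),\qquad\dot\theta_1=p_1(D_{f'}p_3-E),$$
$$\dot\theta_2=D_{f'}p_2p_3+E(1-p_2),\qquad\dot\theta_3=-D_{f'}p_3(1-p_3)-Ep_3 .$$

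While $I=\int_0^t(E+D_{f'}p_2p_3)\le1$, we have
$$\theta_1\ge-1,\qquad\theta_2\le1-\Lambda,\qquad\theta_3\le0,\qquad\theta_1+\theta_3\ge-1 .$$
Thus $p_2\le e^{2-\Lambda}$. For large $\Lambda$ this gives $\Psi(z)\le-ct$, so $p_0\le C/(1+t)$.

Next, $y=\theta_1-\theta_3+\int_0^tE$ satisfies $\dot y\ge D_{f'}p_3(1-p_3)\ge ce^{-y}$. Hence $\theta_1-\theta_3\ge\log(1+ct)-1$ and $2\theta_1\ge\log(1+ct)-2$. Therefore
$$p_3\le\frac C{1+t},\qquad p_2\le\frac{Ce^{-\Lambda}}{\sqrt{1+t}} .$$
These bounds give $I\le Ce^{-\Lambda}<1$, so by continuity they hold forever. Thus $V_t(x)=O(t^{-3/2})$.

The action-sequence model is a Markov model on the acyclic puzzle of histories. Lemma 1 gives $\Psi(\lambda)\to\infty$ at each of its prompts with $V<1$. ∎

### B.5 Proofs for Supporting Lemmas

*The mean update.* This computation is standard (see Davis and Recht, 2025). For a prompt with $0<V<1$, the mean score is $\nabla V/V$ given success and $-\nabla V/(1-V)$ given failure. Conditioning on the rewards gives $\mathbb E\hat g=w(V)\nabla V$, where $w(V)=\mathbb E\hat\sigma/(V(1-V))$. This is a polynomial because $\hat\sigma$ vanishes on constant groups. Finally, $2\hat\sigma^2\le\hat\sigma\le G\hat\sigma^2/\sqrt{G-1}$ and $\mathbb E\hat\sigma^2=\frac{G-1}GV(1-V)$, so $1\le w\le\sqrt{G-1}$. ∎

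*Proof of Lemma 1.* Write $V=V(s)$ and $\alpha(s',a)=Q(s',a)-V(s')$. Then
$$\frac{\partial V}{\partial\theta(s',a)}=d(s,s')\,\pi(a\mid s')\,\alpha(s',a).$$
Along a rollout from $s$, the values form a martingale ending at the binary reward. Because transitions are deterministic, its increments are exactly the advantages $\alpha$. Since $|\alpha|\le1$,
$$V(1-V)=\sum_{s',a}d(s,s')\,\pi(a\mid s')\,\alpha(s',a)^2\le\|\nabla V\|_1 .$$
Using $D(s')\ge D(s)\,d(s,s')$ and Cauchy–Schwarz over the reachable state-action pairs,
$$\langle\nabla V,g\rangle\ge D(s)\|\nabla V\|_2^2\ge\frac{D(s)\,V^2(1-V)^2}{NA}.$$
Each coordinate of $\nabla V$ is the covariance of the reward with a score bounded by $1$, so $\|\nabla V\|_\infty\le2V(1-V)$. Dividing by $V(1-V)$ proves the first inequality.

The second follows because $\lambda$ is within $1/5$ of the log-odds of $V$, so
$$\Psi'(\lambda)=1+\cosh\lambda\ge\frac{e^{-1/5}}{2V(1-V)}.$$

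Thus $\lambda$ is nondecreasing, and a solved state has log-odds at least $-1/5$, so $V\ge2/5$. While $\lambda\le-\log T$ we have $V\le1/T$, which contributes work at most $\sqrt G$. While $-\log T<\lambda<0$ we have $V<1/2$, so $D(s)V\le2NA\dot\lambda$. This contributes at most $2NA\log T$. ∎

*Proof of Lemma 2.* Put $L=\log(A\overline W)$. Call an action *high* if its logit is at most $L$ below the maximum, and *low* otherwise. The low actions have total probability at most $1/\overline W$. Let
$$\nu=D(s)V(s)/\overline W+\|\mathbf e\|_1,\qquad\text{so that}\qquad\int_0^t\nu\le2 .$$
The drift of logit $a$ in (1) is at least $-D(s)V(s)\pi(a\mid s)$, and the drifts sum to zero. So a low logit falls at rate at most $\nu$. Likewise, while at most $k$ actions are high, the mean $\bar\theta_k$ of the $k$ largest logits rises at rate at most $\nu$.

Suppose at most $k_0$ actions are high at every time in $(t_0,t_1]\subseteq[0,t]$. We claim that for $k\le k_0$ and $t'\in[t_0,t_1]$,
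$$\bar\theta_k(t')\le\bar\theta_1(t_0)+\int_{t_0}^{t'}\nu+L\,(h_{k_0}-h_k).\tag{9}$$
The case $k=k_0$ was just shown, and we induct downward. Let $t''$ be the last time in $[t_0,t']$ at which more than $k$ actions are high. If there is none, (9) is immediate. Otherwise the top $k+1$ logits at $t''$ lie within $L$ of each other, so
$$\bar\theta_k(t'')\le\bar\theta_{k+1}(t'')+\frac L{k+1}.$$
After $t''$, $\bar\theta_k$ rises at rate at most $\nu$. This proves (9).

Taking $k_0$ to be the number of actions shows that the maximum rises by at most $2+L(h_A-1)\le\log B$.

Now fix $b$, at a state with at least two actions. Let $t_0$ be the last time in $[0,t]$ at which $b$ is high, or $0$ if there is none. At $t_0$, its logit is at most $L+\log(1/\pi_0(b\mid s))$ below the maximum. Afterwards $b$ is low, so its logit falls by at most $2$. By (9) with $k_0\le A-1$, the maximum rises by at most $2+L(h_{A-1}-1)$. Therefore
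$$\pi_t(b\mid s)\ge\frac{\pi_0(b\mid s)}A\,e^{-4-Lh_{A-1}}=\frac{\pi_0(b\mid s)}B .\qquad∎$$

*Proof of Lemma 3.* Let $f$ be the first state of the fuse, so $V_0(f)=1/\sigma$. Let $\tau$ be the time at which $V(f)=3/4$.

While $V(f)\le2/\sigma$ and $t\le\sigma/\kappa$, every fuse state has work $O(1/\kappa)$. By (F2) and continuity, $\tau\ge\sigma/\kappa$. Only $O(\log\kappa)$ states are reachable from $f$. So Lemma 1 gives $\tau=O(\sigma\log\kappa)\le\kappa\sigma$ and $W_\tau(f)=O(\log^2\kappa)$.

At a buffer state $s$, the odds $e^z$ of advancing satisfy $\frac d{dt}e^z\le2D(s)V(s)$. By (F3), they are $O(\log^2\kappa)$ until $\tau$. Until then, the timer has value at most $\exp(-cn/\log^2\kappa)\le e^{-n/\kappa}$.

After $\tau$, treat the buffer states from last to first. By (F4), each has $z\ge0$ and $z$ nondecreasing. Suppose all later buffer states advance with probability at least $1-1/(4n)$. Then advancing has value at least $9/16$, so $\frac d{dt}\Psi(z)\ge\gamma/(2n)$. Within time $8n^2/\gamma$ we get $e^z\ge4n$, and this state also advances with probability at least $1-1/(4n)$. After total time $8n^3/\gamma$, the timer has value at least $9/16$. ∎
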